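# Minimax Pure Exploration for Lifelong Linear Bandits with Unit-Norm Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many samples are needed to estimate $M$ linear bandit tasks that arrive in sequence, when their parameters are unit vectors in an unknown $k$-dimensional subspace of $\mathbb R^d$. Yang, Lei, Lee and Du (2022) stated that $\widetilde O((d^2k+k^2M)/\epsilon^2)$ samples give accuracy $\epsilon$ on every task. We prove that no algorithm achieves this bound: verifying that tasks fit the current representation costs $\Omega(\min\{d/\epsilon^2,1/\epsilon^4\})$ samples per task. When $k\log(1/\epsilon)\le d$, we obtain the minimax sample complexity up to universal constants, including its dependence on the confidence level or on the number of tasks allowed to fail. The lower bound holds for well-conditioned tasks, and so separates lifelong from multi-task learning by a factor of nearly $d$.

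## 1 Introduction

In this paper, we prove matching lower and upper bounds for pure exploration in lifelong linear bandits with shared representation. The learner meets $M$ tasks in turn and must estimate each one before moving on. One hopes that the ambient dimension $d$ is paid for on only a few tasks, while the cost of the others depends only on the representation dimension $k$.

Yang et al. [2022] introduced this problem for unit-norm parameters. Their algorithm estimates each task inside the current subspace and enlarges the subspace when the estimate has norm noticeably below one. Their Theorem 5.1 states the sample bound
$$\widetilde O\big((d^2k+k^2M)/\epsilon^2\big).\tag{1}$$
Duong et al. [2024] noticed an invalid inequality in its proof. This left open whether some other analysis or algorithm attains (1). We therefore ask:

> **How many samples does it take to be accurate on every task of a lifelong sequence?**

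The obstacle is a task at distance $\epsilon$ from the current subspace. Its projection is shorter by only about $\epsilon^2$, which takes $1/\epsilon^4$ samples to notice. Looking for the missing component directly takes $d/\epsilon^2$ samples. We show that every algorithm pays the smaller of these prices per task.

### 1.1 Main Contributions

Define
$$K=\min\{M,\,k\log(1/\epsilon)\},\qquad v_r=\min\{r/\epsilon^2,\,1/\epsilon^4\},$$
$$\Phi(F)=\frac{d^2K+k^2M}{\epsilon^2}+Mv_k\log\frac MF+Mv_d\log\Big(1+\frac kF\Big).\tag{2}$$

- First, we prove that being accurate on all tasks with probability $1-\delta$ requires $\Omega(\Phi(\delta))$ samples. Allowing $F$ inaccurate tasks in expectation requires $\Omega(\Phi(F))$ samples. This disproves (1). For $k=2$, $M=d^2$, $\epsilon=d^{-1/2}$ and constant $\delta$, the complexity is $\Theta(d^4)$, whereas (1) is $\widetilde O(d^3)$.

- Second, we give an efficient algorithm that uses $O(\Phi+dK^2/\epsilon^2)$ samples. The minimax complexity is therefore $\Theta(\Phi)$, with no hidden logarithms, whenever $K\le d$ or $M\ge d\log^2(1/\epsilon)$. In the remaining range our bounds differ by a factor $O(\log(1/\epsilon))$.

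- Lastly, we identify when (1) can be recovered. It is attainable if about $\min\{d,\epsilon^{-2}\}/k$ tasks may fail, if cost is measured in regret, or if well-conditioned tasks are played concurrently. We also show that the benefit of knowing the norms disappears once they are uncertain by $9\epsilon^2$.

### 1.2 Organization

Section 2 reviews earlier work and Section 3 defines the problem. Section 4 proves the lower bound, and Section 5 presents the algorithm. Section 6 treats three variants, and Section 7 concludes. Standard tools and routine proofs are in the appendix.

## 2 Related Work

**Representation learning.** Balcan et al. [2015] and Cao et al. [2022] study supervised lifelong learning. They try the current features first, learn from scratch on failure, and bound the number of failures. We keep this two-stage structure. Their labels are noiseless, which makes a representation cheap to test. Wang et al. [2025] allow noise of known level, and show that a single test needs $\Omega(\sqrt d)$ examples when the level is unknown. The known norm plays a similar role here, but it does not make testing cheap.

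**Bandits.** Yang et al. [2021] study regret for concurrent tasks. Qin et al. [2022] and Duong et al. [2024, 2026] study regret for sequential tasks. Total regret tolerates a few bad tasks, so these results do not determine the cost of accuracy on every task. Du et al. [2023] study pure exploration for diverse, concurrent tasks.

For one task, estimating an unknown norm to accuracy $\epsilon$ takes $\Theta(d/\epsilon^2)$ samples at constant confidence [Maiti et al., 2026; arXiv:2612.11476]. One of our two tests uses the same random-projection idea.

**Most related works.** The setting, the norm test and the use of a rectangular SVD come from Yang et al. [2022]. Our lower bound concerns their pure exploration theorem and does not contradict their regret rates.

Hiding a perturbation in a rarely sampled coordinate is a standard argument, used for bandits with hints by Cutkosky et al. [2022]. Geometrically growing sequences appear in the lower bound of Li et al. [2019]. Our algorithm uses ridge leverage scores, as in Cohen et al. [2016], and its analysis uses the determinant argument of Abbasi-Yadkori et al. [2011]. Exploring on randomly chosen tasks appears in Duong et al. [2024].

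## 3 Preliminaries

### 3.1 Notations

The standard basis of $\mathbb R^d$ is $e_0,\dots,e_{d-1}$. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\sigma_j$ for the $j$-th largest singular value. The projection onto a subspace $U$ is $P_U$, and $P_U^\perp=I-P_U$. The constants $c,C>0$, and those in $O(\cdot)$ and $\Omega(\cdot)$, are universal. The notation $\widetilde O$ also hides logarithms of $d,M,1/\epsilon,1/\delta$.

### 3.2 Settings

Throughout, $2\le k\le d$, $M\ge2k$ and $0<\epsilon\le1/12$, and the learner knows these values. An instance is a matrix $\Theta=[\theta_1,\dots,\theta_M]$ of rank at most $k$ with unit columns, fixed in advance. It is *well-conditioned* if $\sigma_k(\Theta)^2\ge M/(4k)$. The largest possible value is $M/k$.

**Lifelong protocol.** In task $m$, the learner adaptively plays actions $a$ with $\|a\|\le1$ and observes $\langle a,\theta_m\rangle$ plus independent $\mathcal N(0,1)$ noise. At a time of its choosing, it outputs $\widehat\theta_m$ and leaves the task for good. It may randomize.

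Task $m$ is a *mistake* if $\|\widehat\theta_m-\theta_m\|>\epsilon$. Let $Z$ be the number of mistakes and $N$ the number of samples. The regret $R$ is the sum of $1-\langle a,\theta_m\rangle$ over all samples, so $0\le R\le2N$. We consider two requirements, each imposed on every instance.

- **Confidence $\delta$:** $\Pr[Z\ge1]\le\delta$, where $0<\delta\le1/64$. This is the goal of Yang et al. [2022]. Under this requirement we set $F=\delta$.
- **Mistake budget $F$:** $\mathbb EZ\le F$, where $0<F\le M/256$.

Mistake budget $\delta$ implies confidence $\delta$. We measure cost by $\mathbb EN$. Our lower bound also rules out a high-probability version of (1), since a learner can stop sampling when that bound is reached.

## 4 Main Results: Lower Bound for Lifelong Linear Bandits

**Theorem 1.** *Suppose an algorithm meets either requirement on all well-conditioned instances. Then each of the following holds on some well-conditioned instance:*
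$$\mathbb EN\ge c\,\Phi(F),\tag{3}$$
$$\epsilon^4\,\mathbb EN+\frac{\epsilon^2}{d}\,\mathbb ER\ge cM\log\Big(1+\frac kF\Big).\tag{4}$$

The two terms on the left of (4) correspond to the two ways of noticing a new direction described in the introduction.

Set $\alpha=3\epsilon$ and $M_0=\lceil M/2\rceil$. For $1\le D\le d-1$ and $x\in\operatorname{span}(e_1,\dots,e_D)$ with $\|x\|\le1$, let
$$\vartheta(x)=\sqrt{1-\|x\|^2}\,e_0+x.$$
Each construction specifies at most $M_0$ initial tasks, lying in a $k$-dimensional subspace. The remaining tasks cycle through an orthonormal basis of that subspace. This gives $\sigma_k(\Theta)^2\ge\lfloor M/(2k)\rfloor\ge M/(4k)$. We may assume $\mathbb EN<\infty$ on all these instances.

*Proof of Theorem 1.* We apply Lemmas 2 and 3 below twice each, once for each term of (2).

Apply Lemma 2 with
$$D=d-1,\qquad G=k-1,\qquad w=\lceil64F/G\rceil,\qquad n=\lfloor M_0/(Gw)\rfloor.$$
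Here $Gw\le\max\{G,128F\}\le M_0$, so $Gn\ge M_0/(2w)$. Under the confidence requirement, $w=1$. The lemma gives
$$\mathbb E\Big[\alpha^4N+\frac{2\alpha^2}{d-1}R\Big]\ge\frac{M_0}{8w}\log\frac{Gw}{16F}.$$
If $w=1$, then $G/F\ge64$ and the right side is $\Omega(M\log(1+k/F))$. If $w\ge2$, then $w\le128F/G$ and the logarithm is at least $\log4$. The right side is then $\Omega(Mk/F)$, and $k/F\ge\log(1+k/F)$. This proves (4). Since $R\le2N$, it also gives $\mathbb EN\ge cMv_d\log(1+k/F)$.

Lemma 2 with $D=k-1$, $G=M_0$ and $n=w=1$ similarly gives $\mathbb EN\ge cMv_k\log(M/F)$.

Next apply Lemma 3 with
$$D=d-1,\qquad G=k-1,\qquad \ell=\min\big\{\lfloor\log_2(1/(6\epsilon))\rfloor,\ \lfloor M_0/G\rfloor\big\}.$$
Since $G\ell\ge cK$, we get $\mathbb EN\ge cd^2K/\epsilon^2$. Lemma 3 with $D=k-1$, $G=M_0$ and $\ell=1$ gives $\mathbb EN\ge ck^2M/\epsilon^2$.

Taking the largest of the four bounds proves (3). ∎

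The first construction hides short runs of perturbed tasks among identical ones.

**Lemma 2.** *Let $D,G,n,w$ be positive integers with $D\le d-1$, $\min\{D,G\}\le k-1$, $Gnw\le M_0$ and $Gw\ge16F$. Under the confidence requirement, assume $w=1$. Then some well-conditioned instance has*
$$\mathbb E\Big[\alpha^4N+\frac{2\alpha^2}DR\Big]\ge\frac{Gn}4\log\frac{Gw}{16F}.$$

*Proof.* Form $G$ consecutive blocks, each consisting of $n$ windows of $w$ tasks. Draw the blocks independently as follows.

- With probability $1/2$, the block is *clean*: all its tasks equal $e_0$.
- Otherwise, choose a window $j$ and an index $i\in\{1,\dots,D\}$ uniformly. The tasks in window $j$ equal $\vartheta(\alpha e_i)$, and the others equal $e_0$.

These tasks span at most $1+\min\{D,G\}\le k$ dimensions.

Let $N_g$ and $R_g$ be the samples and regret in block $g$, and set $I_g=\alpha^4N_g+2\alpha^2R_g/D$. Let $W_g$ be the event that block $g$ contains at least $w/2$ mistakes. Condition on $\mathcal F_g$, the parameters and history before block $g$. Write $\mathbb P_0$ and $\mathbb P_{j,i}$ for the laws of the block's transcript in the clean and perturbed cases.

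By Fact A, playing $a$ in window $j$ contributes
$$\tfrac12\Big(\alpha a_i-\big(1-\sqrt{1-\alpha^2}\big)a_0\Big)^2\le\alpha^2a_i^2+\alpha^4$$
to $\mathrm{KL}(\mathbb P_0,\mathbb P_{j,i})$. Also $\sum_{i\ge1}a_i^2\le1-a_0^2\le2(1-a_0)$, and $1-a_0$ is the regret of $a$ in a clean block. Hence
$$\frac1{nD}\sum_{j,i}\mathrm{KL}(\mathbb P_0,\mathbb P_{j,i})\le\frac{\mathbb E_0I_g}n\le\frac{2\,\mathbb E[I_g\mid\mathcal F_g]}n=:x_g.$$

Consider the event that at least half the outputs in window $j$ are within $\epsilon$ of $e_0$. Under $\mathbb P_{j,i}$ it implies $W_g$, because $\|\vartheta(\alpha e_i)-e_0\|>2\epsilon$. Under $\mathbb P_0$ its complement implies $W_g$. The Bretagnolle–Huber inequality, averaged over $(j,i)$ using Jensen's inequality, gives
$$\Pr[W_g\mid\mathcal F_g]\ge\tfrac14e^{-x_g}.$$
Set $t=\log(Gw/(16F))\ge0$. Since $e^{t-x_g}\ge1+t-x_g$,
$$x_g\ge1+t-4e^t\Pr[W_g\mid\mathcal F_g].\tag{5}$$

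Under a mistake budget, let $A_g$ be the sure event. Under the confidence requirement, let $A_g$ be the event that no mistake precedes block $g$; the events $A_g\cap W_g$ are then disjoint. In both cases,
$$A_g\in\mathcal F_g,\qquad \Pr[A_g]\ge\tfrac12,\qquad \sum_g\Pr[A_g\cap W_g]\le\frac{2F}w.$$
Multiply (5) by $\mathbf 1_{A_g}$, take expectations and sum. As $x_g\ge0$,
$$\frac2n\,\mathbb E\sum_gI_g\ge\frac{(1+t)G}2-\frac{8e^tF}w=\frac{tG}2.$$
The claimed bound holds on average over the instances, and hence on one of them. ∎

The second construction magnifies each direction repeatedly, so that it must be learned again at every scale.

**Lemma 3.** *Let $D,G,\ell$ be positive integers with $D\le d-1$, $\min\{D,G\}\le k-1$, $G\ell\le M_0$ and $2^\ell\alpha\le1/2$. Then some well-conditioned instance has $\mathbb EN\ge G\ell D^2/(72\epsilon^2)$.*

*Proof.* Draw independent uniform signs $\xi_{g,j,i}$ and set
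$$b_g=\frac\alpha{\sqrt D}\sum_{j=1}^\ell\sum_{i=1}^D2^{-j}\xi_{g,j,i}\,e_i,\qquad g=1,\dots,G.$$
Phase $(g,j)$ consists of $\lfloor M_0/(G\ell)\rfloor$ copies of $\vartheta(2^jb_g)$. The phases arrive in lexicographic order. Together they contain at least $M/4$ tasks and span at most $1+\min\{D,G\}$ dimensions. Every coordinate of $2^jb_g$ has magnitude at most $1/(2\sqrt D)$.

Suppose $x$ and $x^{(i)}$ obey this coordinate bound and differ only in coordinate $i$, by an amount $h>0$. Then the $e_0$ coordinates of $\vartheta(x)$ and $\vartheta(x^{(i)})$ differ by at most $h/\sqrt{3D}$. Thus, for $\|a\|\le1$,
$$\sum_{i=1}^D\big\langle a,\vartheta(x)-\vartheta(x^{(i)})\big\rangle^2\le h^2\sum_{i=1}^D\Big(|a_i|+\frac{|a_0|}{\sqrt{3D}}\Big)^2\le\frac43h^2.\tag{6}$$

Consider the transcript through the end of phase $(g,j)$. Let $\kappa_{g,j,i}$ be the KL divergence caused by flipping $\xi_{g,j,i}$, averaged over all signs. Up to that time, the flip affects only phases $(g,j')$ with $j'\le j$, where $h=2\alpha2^{j'-j}/\sqrt D$. Writing $N_{g,j'}$ for the samples in phase $(g,j')$, Fact A and (6) give
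$$\sum_i\kappa_{g,j,i}\le\frac{8\alpha^2}{3D}\sum_{j'\le j}4^{j'-j}\,\mathbb EN_{g,j'}.$$
Summing the geometric series, the average $\bar\kappa$ of all $\kappa_{g,j,i}$ satisfies
$$\bar\kappa\le\frac{4\alpha^2\,\mathbb EN}{G\ell D^2}.\tag{7}$$

Take a task $m$ in phase $(g,j)$. Given all signs except $\xi_{g,j,i}$, coordinate $i$ of $\theta_m$ has two possible values, at distance $2\alpha/\sqrt D$. Guess the sign by choosing the value nearer to $\widehat\theta_m(i)$. Unless $m$ is a mistake, at most a fraction $\epsilon^2/\alpha^2=1/9$ of these $D$ guesses are wrong.

Under either requirement, the average mistake probability of the tasks in the phases is at most $1/64$. So the average probability of a wrong guess is below $1/4$. By Pinsker's and Jensen's inequalities, it is at least $\frac12(1-\sqrt{\bar\kappa/2})$. Therefore $\bar\kappa\ge1/2$, and (7) finishes the proof. ∎

## 5 Main Results: A Matching Algorithm

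The algorithm uses two subroutines on the current task $\theta$. They are constructed in the appendix.

**Lemma 4.** *Let $0<\rho\le1$ and $0<\beta\le1/2$.*

*(a) For a subspace $U$ of dimension $r$, $\mathsf{Estimate}(U,\rho,\beta)$ uses $O(r(r+\log(1/\beta))/\rho^2)$ samples and returns $x\in U$. With probability at least $1-\beta$, $\|x-P_U\theta\|\le\rho$.*

*(b) $\mathsf{Test}(x,\rho,\beta)$ uses $O(\min\{d/\rho^2,1/\rho^4\}\log(1/\beta))$ samples. It accepts if $\|x-\theta\|\le\rho/2$ and rejects if $\|x-\theta\|>\rho$, in each case with probability at least $1-\beta$.*

Set
$$\eta=\frac\epsilon{200},\qquad n_0=\min\{M,\lceil4k\log_2(1/\eta)\rceil\},\qquad s=\Big\lceil\frac{3(d+n_0+2\log M)}{\eta^2}\Big\rceil.$$
Note that $n_0=O(K)$. The memory is a matrix $Y$ whose columns estimate selected earlier tasks. Let $U$ be the span of the top $k$ eigenvectors of $YY^\top$, with ties broken arbitrarily. Define
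$$\|z\|_Y^2=z^\top(YY^\top+\eta^2I)^{-1}z.$$
This norm is large on vectors that the stored tasks explain poorly. It always satisfies $\|z\|_Y\le\|z\|/\eta$ and $\|P_Uz\|_Y\le\|z\|_Y$.

Let $\kappa=F/(150k)$ and $\gamma'=\min\{F,1\}/M^2$, and choose the remaining parameters as follows.

| Case | $\beta$ | $\gamma$ | $q$ |
|---|---|---|---|
| $k\le\epsilon^{-2}$ | $F/M$ | $\min\{\kappa,1\}/2$ | $\min\{1,2/(1+\kappa)\}$ |
| $k>\epsilon^{-2}$ | $1/2$ | $F/M$ | $1$ |

Finally, let $\Lambda=C(ds+v_d\log(1/\gamma'))$ for a sufficiently large constant $C$.

**Algorithm 1.** Start with $Y$ empty, and process each task as follows.

**Stage 1: Search inside the representation.**

1. Mark the task as *audited* with probability $q$.
2. For $j=1,2,\dots$, compute $x=\mathsf{Estimate}(U,\eta,\beta4^{-j})$. Output $x$ and leave the task as soon as both of these conditions hold:
   - $\|x\|_Y\le5$;
   - the task is not audited, or $\mathsf{Test}(x,\epsilon/2,\gamma4^{-j})$ accepts.
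3. Before every sample in step 2, toss a coin with heads probability $1/\Lambda$. On heads, abandon Stage 1 and go to Stage 2.

**Stage 2: Learn the task from scratch.**

4. For $j=1,2,\dots$, compute $x=\mathsf{Estimate}(\mathbb R^d,\eta/2,1/4)$, until $\mathsf{Test}(x,\eta,\gamma'4^{-j})$ accepts.
5. If $\|x\|_Y>3$, play each $e_i$ another $s$ times and append the vector of these new average rewards to $Y$.
6. Output $x$.

The coin is the only way into Stage 2. It makes the expected cost of a task proportional to its probability of reaching that stage. This controls borderline tasks, on which the tests have no guarantee.

The condition $\|x\|_Y\le5$ screens out the magnified directions of Lemma 3 without an audit. The memory may need order $K$ updates, but only $O(k)$ of them rely on audits. This is why the last term of (2) contains $k$ rather than $K$.

**Theorem 5.** *On every instance, Algorithm 1 satisfies $\mathbb EZ\le F$ and*
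$$\mathbb EN\le C\big(\Phi(F)+dK^2/\epsilon^2\big).$$

### 5.1 Proof of Theorem 5

We classify a task $\theta$ using the memory at its arrival. It is

- *familiar* if $\|\theta\|_Y\le4$ and $\|P_U^\perp\theta\|\le6\eta$;
- *hidden* if $\|P_U\theta\|_Y\le6$ and $\|P_U^\perp\theta\|>\epsilon/2$.

Let $Q$ count the unfamiliar tasks that reach Stage 2, and let $H$ count the hidden tasks that reach it.

*Counting.* Each stored column has fresh $\mathcal N(0,I/s)$ noise, so these noise vectors may be drawn in advance. Let $\mathcal E$ be the event that the first $n_0$ of them form a matrix of norm at most $\eta$, and that every Stage 2 output is $\eta$-accurate. By Fact B and Lemma 4,
$$\Pr[\mathcal E^c]\le1/M+M\gamma'\le2/M.$$

On $\mathcal E$, every stored task has $\|\theta\|_Y>2$. If more than $n_0$ tasks were stored, then $n_0<M$, and the first $n_0$ would contradict Lemma 6(b) below. So Lemma 6 applies to the entire memory.

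By Lemma 6(a), every unfamiliar task has $\|\theta\|_Y>4$ on $\mathcal E$. It is therefore stored if it reaches Stage 2. Hidden tasks are unfamiliar. Thus $Q\le n_0$ on $\mathcal E$, and Lemma 6(c) gives $H\le48k$. Both counts are always at most $M$, so
$$\mathbb EQ\le n_0+2,\qquad \mathbb EH\le49k.\tag{8}$$

*Mistakes.* Stage 2 contributes at most $M\gamma'\le F/4$ expected mistakes. If $k>\epsilon^{-2}$, every task is audited and Stage 1 contributes at most $M\gamma/3=F/3$, as required.

Suppose $k\le\epsilon^{-2}$. Failed calls to $\mathsf{Estimate}$ in Stage 1 account for at most $M\beta/3=F/3$ expected mistakes. Any other Stage 1 mistake has
$$\|x-P_U\theta\|\le\eta,\qquad \|x\|_Y\le5,\qquad \|x-\theta\|>\epsilon,$$
so the task is hidden.

For a hidden task, every $x\in U$ has error above $\epsilon/2$. Given the past, the task therefore reaches Stage 2 with probability at least $q(1-\gamma)\ge1/(1+\kappa)$. Its probability of ending in Stage 1 is at most $\kappa$ times its probability of reaching Stage 2. Hence the expected number of hidden tasks that end in Stage 1 is at most $\kappa\,\mathbb EH\le F/3$. Altogether $\mathbb EZ\le F$.

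*Samples.* Each attempt in step 4 succeeds with probability at least $1/2$. Attempt $j$ costs $O(d^2/\epsilon^2+jv_d\log(1/\gamma'))$. Including step 5, Stage 2 therefore costs at most $\Lambda$ in expectation.

Condition on the history before a task. Let $\tau$ be the number of coin tosses in step 3, and let $p$ be the probability of reaching Stage 2. Then $p=\mathbb E\tau/\Lambda$. The task's expected cost is at most
$$\mathbb E\tau+\Lambda p=2\,\mathbb E\tau=2\Lambda p.\tag{9}$$

By (8) and the last expression in (9), the unfamiliar tasks together cost
$$O(K\Lambda)=O\Big(\frac{Kd(d+K+\log M)}{\epsilon^2}+Kv_d\log(1+1/F)\Big).$$
Since $Kd\log M\le Kd\log(Kd)+M\le Kd(K+d)+M$, this is $O(\Phi(F)+dK^2/\epsilon^2)$.

For a familiar task, a successful estimate has $\|x\|_Y\le5$ and $\|x-\theta\|\le7\eta\le\epsilon/4$. Without the coin, each attempt in step 2 would thus end the task with probability at least $3/4$. The cost of attempt $j$ grows at most linearly in $j$. Hence
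$$\mathbb E\tau=O\Big(\frac{k(k+\log(1/\beta))}{\epsilon^2}+qv_d\log\frac1\gamma\Big).$$
If $k\le\epsilon^{-2}$, then $k/\epsilon^2=v_k$ and $q\log(1/\gamma)\le2\log(1+1/\kappa)$. If $k>\epsilon^{-2}$, then $v_d=v_k$. In both cases $\mathbb E\tau=O(\Phi(F)/M)$. Summing (9) over the familiar tasks completes the proof. ∎

It remains to prove the counting lemma, which is deterministic. It uses one potential for all stored tasks and another for the hidden ones.

**Lemma 6.** *Suppose $n$ tasks of norm at most one, lying in a common $k$-dimensional subspace, are stored in turn. Suppose their matrix of estimation errors has norm at most $\eta$. Then:*

*(a) At all times, $\|P_U^\perp z\|\le\sqrt2\,\eta\|z\|_Y$ for every $z$.*

*(b) If each task has $\|\theta\|_Y>2$ on arrival, then $n<4k\log_2(1/\eta)$.*

*(c) At most $48k$ of the tasks are hidden on arrival.*

*Proof.* Let $X$ contain the true parameters of the tasks stored so far. Since $\operatorname{rank}X\le k$ and $\|Y-X\|\le\eta$, we have $\sigma_{k+1}(Y)\le\eta$. The eigenvalues of $YY^\top+\eta^2I$ on $U^\perp$ are therefore at most $2\eta^2$. This proves (a).

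Put $V=XX^\top+\eta^2I$. We have $YY^\top\preceq2XX^\top+2\eta^2I$, and the same holds with $X$ and $Y$ exchanged. Thus
$$\tfrac13\|z\|_Y^2\le z^\top V^{-1}z\le3\|z\|_Y^2.\tag{10}$$
For an arriving task, write $u=\theta^\top V^{-1}\theta$. Storing it multiplies $\det V$ by $1+u$. In case (b) this factor exceeds $2$. By the AM–GM inequality, the final $V$ satisfies
$$2^n\le\det(V/\eta^2)\le\Big(1+\frac n{k\eta^2}\Big)^k.$$
If $y=n/k\ge4\log_2(1/\eta)$, then $2^y\ge\eta^{-2}2^{y/2}>1+y/\eta^2$, a contradiction. This proves (b).

For (c), consider $\Psi=\operatorname{tr}(I-\eta^2V^{-1})$, which is nondecreasing and lies in $[0,k]$. Take a hidden task and put $\Delta=\|P_U^\perp\theta\|>100\eta$. By (a) and (10),
$$u\ge\frac{\Delta^2}{6\eta^2}>432.$$
Splitting $\theta$ along $U$ and $U^\perp$, and applying Cauchy–Schwarz and (10), gives
$$u=\theta^\top V^{-1}P_U\theta+\theta^\top V^{-1}P_U^\perp\theta\le6\sqrt{3u}+\Delta\|V^{-1}\theta\|\le\frac u2+\Delta\|V^{-1}\theta\|.$$
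By the Sherman–Morrison formula, storing the task raises $\Psi$ by
$$\frac{\eta^2\|V^{-1}\theta\|^2}{1+u}\ge\frac{\eta^2u}{8\Delta^2}\ge\frac1{48}.$$
This can happen at most $48k$ times. ∎

## 6 Main Results for Variants of the Setting

Theorems 1 and 5 already show how many mistakes buy the rate (1). Suppose $M\ge d^2/k$, and $\min\{d,\epsilon^{-2}\}$ exceeds $k^2$ by more than logarithmic factors. The last term of (2) then falls to the level of (1) exactly when $F$ reaches $\min\{d,\epsilon^{-2}\}/k$, up to logarithms.

The next three results change the cost, the protocol and the norm assumption in turn. Their proofs are in the appendix.

**Proposition 7 (Regret as the cost).** *Some lifelong algorithm has confidence $\delta$ and satisfies*
$$\mathbb ER=\widetilde O\Big(\frac{d^2k+k^2M}{\epsilon^2}\Big),\qquad \mathbb EN=\widetilde O\Big(\frac{d^2k+k^2M}{\epsilon^2}+\frac M{\epsilon^4}\Big).$$

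Suppose $\epsilon^{-2}\gg d\gg k^2$ and $M\ge d^2/k$. Up to logarithms, Algorithm 1 uses at most $d/\epsilon^2$ samples and regret per task. Proposition 7 lowers the regret to $k^2/\epsilon^2$ per task by taking $1/\epsilon^4$ samples. By (4), there is no intermediate option: worst-case regret $o(Md/\epsilon^2)$ already forces $\Omega(M/\epsilon^4)$ samples.

**Proposition 8 (Multi-task setting).** *Suppose the learner may sample the tasks in any order and return to them. Then the bound (1) is attainable with confidence $\delta$ on well-conditioned instances.*

Theorem 1 holds on the same class of instances. For $k=2$, $M=d^2$ and $\epsilon=d^{-1/2}$, sequential arrival alone raises the sample complexity from $\widetilde O(d^3)$ to $\Theta(d^4)$.

**Proposition 9 (Uncertain norms).** *Suppose the norms are only known to lie in $[1-\nu,1]$, where $9\epsilon^2\le\nu\le1$. Then (3) and Theorem 5 hold with $v_r$ replaced by $r/\epsilon^2$.*

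## 7 Conclusion

Accuracy on every task carries a verification cost that a shared representation does not remove. We determined this cost and how it decreases when mistakes are allowed. Knowing the norms caps it at order $1/\epsilon^4$ per task at constant confidence and rank. One gap remains: when $K>d$ and $M<d\log^2(1/\epsilon)$, our bounds may differ by a factor of order $\log(1/\epsilon)$.

## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- M.-F. Balcan, A. Blum, S. Vempala. Efficient representations for lifelong learning and autoencoding. COLT, 2015.
- X. Cao, W. Liu, S. Vempala. Provable lifelong learning of representations. AISTATS, 2022.
- M. Cohen, C. Musco, J. Pachocki. Online row sampling. APPROX, 2016.
- A. Cutkosky, C. Dann, A. Das, Q. Zhang. Leveraging initial hints for free in stochastic linear bandits. arXiv:2203.04274, 2022.
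- K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.
- Y. Du, L. Huang, W. Sun. Multi-task representation learning for pure exploration in linear bandits. arXiv:2302.04441, 2023.
- T. Duong, Z. Wang, C. Zhang. Beyond task diversity: Provable representation transfer for sequential multi-task linear bandits. NeurIPS, 2024.
- T. Duong, Z. Wang, C. Zhang. Efficient algorithms for lifelong representation learning in linear bandits beyond task diversity. arXiv:2612.02637, 2026.
- T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- Y. Li, Y. Wang, Y. Zhou. Nearly minimax-optimal regret for linearly parameterized bandits. COLT, 2019.
- A. Maiti, Y. Xu, K. Jamieson. On the power of adaptivity for ε-best arm identification in linear bandits. arXiv:2605.15663, 2026.
- *Optimal-value estimation in linear bandits: Geometry, randomization, and adaptivity.* arXiv:2612.11476, 2026.
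- Y. Qin, T. Menara, S. Oymak, S. Ching, F. Pasqualetti. Non-stationary representation learning in sequential linear bandits. arXiv:2201.04805, 2022.
- J. Tropp. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 2015.
- Z. Wang, C. Zhang, R. K. Vinayak. Bridging lifelong and multi-task representation learning via algorithm and complexity measure. arXiv:2511.01847, 2025.
- J. Yang, W. Hu, J. D. Lee, S. S. Du. Impact of representation learning in linear bandits. ICLR, 2021.
- J. Yang, Q. Lei, J. D. Lee, S. S. Du. Nearly minimax algorithms for linear bandits with shared representation. arXiv:2203.15664, 2022.

## Appendix A: Technical Lemmas and Omitted Proofs

**Fact A** [Lattimore and Szepesvári, 2020, Chapters 14–15]. Let $\mathbb P,\mathbb P'$ be the laws of an algorithm's transcript under $\Theta,\Theta'$, up to a stopping time with finite mean under both. If sample $t$ is taken in task $m(t)$, then
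$$\mathrm{KL}(\mathbb P,\mathbb P')=\tfrac12\,\mathbb E_{\mathbb P}\sum_t\langle a_t,\theta_{m(t)}-\theta'_{m(t)}\rangle^2.$$
For every event $A$, the sum $\mathbb P(A^c)+\mathbb P'(A)$ is at least $\frac12e^{-\mathrm{KL}}$ (Bretagnolle–Huber) and at least $1-\sqrt{\mathrm{KL}/2}$ (Pinsker).

**Fact B** [Davidson and Szarek, 2001, Theorem II.13]. A $d\times n$ matrix with independent $\mathcal N(0,1)$ entries has norm at most $\sqrt d+\sqrt n+\sqrt{2\log(1/\beta)}$ with probability at least $1-\beta$.

**Fact C** [Tropp, 2015, Theorem 5.1.1]. Let $S$ be a sum of independent positive semidefinite $k\times k$ matrices of norm at most one, and let $\mu=\lambda_{\min}(\mathbb ES)$. Then $\Pr[\lambda_{\min}(S)\le\mu/2]\le ke^{-\mu/8}$.

*Proof of Lemma 4.* For (a), play each vector of an orthonormal basis of $U$ exactly $\lceil3(r+1+2\log(1/\beta))/\rho^2\rceil$ times. Use the average rewards as coordinates, and apply Fact B.

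For (b), it suffices to achieve error probability $1/4$ and take the majority of $O(\log(1/\beta))$ repetitions. We use the cheaper of the following two tests. Each computes a statistic $S$ and accepts if $S\le\rho^2/2$.

*Norm test.* Reject at once if $\|x\|>2$. Otherwise play $x/\|x\|$, or any unit vector if $x=0$, for $n=\lceil1024/\rho^4\rceil$ rounds. With $\bar r$ the average reward, set
$$S=1+\|x\|^2-2\|x\|\bar r.$$
Because $\|\theta\|=1$, this has mean $\|x-\theta\|^2$ and variance at most $16/n$. By Chebyshev's inequality, it is within $\rho^2/4$ of its mean with probability at least $3/4$.

*Direction test.* Draw $\omega$ uniformly from $\{\pm d^{-1/2}\}^d$ and play it $n=\lceil16d/\rho^2\rceil$ times. The variable $\zeta=\sqrt d\,(\bar r-\langle\omega,x\rangle)$ is a Rademacher sum plus an independent Gaussian. Hence
$$\mathbb E\zeta^2=\|x-\theta\|^2+d/n=:\mu,\qquad \mathbb E\zeta^4\le3\mu^2.$$
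Let $S$ be the average of $32$ independent copies of $\zeta^2$. By Chebyshev's inequality, $|S-\mu|<\mu/2$ with probability at least $3/4$. In the two cases we have $\mu\le5\rho^2/16$ and $\mu>\rho^2$ respectively, so the test is correct. ∎

*Proof of Proposition 7.* Give every subroutine call the same failure probability $\beta$, and replace $\log M$ by $\log(1/\beta)$ in the definition of $s$. Choose $J$ with $2^J\epsilon\in(1/2,1]$.

On each task, compute $x=\mathsf{Estimate}(U,\eta,\beta)$. Run the norm test at radii $2^J\epsilon,\dots,2\epsilon,\epsilon$, in this order. If all tests accept, output $x$. At the first rejection, play each $e_i$ for $s$ rounds, then store and output the vector of average rewards.

Suppose no call fails and the first $n_0$ noise columns form a matrix of norm at most $\eta$. While the memory has at most $n_0$ columns, Lemma 6(a) shows that a task with $\|\theta\|_Y\le4$ has $\|x-\theta\|\le7\eta$. Such a task passes every test. By Lemma 6(b), at most $n_0$ tasks are therefore stored, and every output is $\epsilon$-accurate. Estimation and storage cost $\widetilde O((d^2k+k^2M)/\epsilon^2)$ samples in total.

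The tests cost $\widetilde O(\epsilon^{-4})$ samples per task. The first test has regret $\widetilde O(1)$. A later test at radius $\rho$ is reached only if $\|x-\theta\|\le2\rho$. Its action $a$ then has regret
$$\tfrac12\|a-\theta\|^2\le2\|x-\theta\|^2\le8\rho^2$$
per round. The tests thus incur regret $\widetilde O(\sum_\rho\rho^{-2})=\widetilde O(\epsilon^{-2})$ per task.

The total failure probability is at most $(1+M(J+2))\beta$. On every run, $N$ is at most $\log(1/\beta)$ times a polynomial in $d,M,1/\epsilon$. Take $\beta$ to be a sufficiently small inverse polynomial in $d,M,1/\epsilon,1/\delta$. Then failures have probability at most $\delta$ and contribute $O(1)$ to both expectations. ∎

*Proof of Proposition 8.* We apply the SVD estimator of Yang et al. [2022] to a subsample. Draw $n=\lceil32k\log(4k/\delta)\rceil$ tasks independently and uniformly, and let $X$ be their parameter matrix. Fact C, applied in the column space of $\Theta$, gives $\sigma_k(X)^2\ge n/(8k)$ with probability at least $1-\delta/4$. On this event, every task can be written as $\theta_m=Xz$ with $\|z\|^2\le8k/n$.

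For each draw, play each $e_i$ exactly $\lceil Ck(d+n)/(n\epsilon^2)\rceil$ times. Collect the averages in $Y$, and let $U$ be its top $k$ left singular subspace. By Fact B, $\|Y-X\|^2\le n\epsilon^2/(128k)$ with probability at least $1-\delta/4$. Since
$$\|P_U^\perp X\|\le\sigma_{k+1}(Y)+\|Y-X\|\le2\|Y-X\|,$$
every task is within $\epsilon/2$ of $U$. Now output $\mathsf{Estimate}(U,\epsilon/2,\delta/(2M))$ on each task. The total number of samples is
$$O\Big(\frac{dk(d+n)+Mk(k+\log(M/\delta))}{\epsilon^2}\Big),$$
which is within (1). ∎

*Proof of Proposition 9.* For the lower bound, Lemma 3 is unchanged. In Lemma 2, replace the unperturbed task $e_0$ by $\sqrt{1-\alpha^2}\,e_0$, whose norm is at least $1-9\epsilon^2$. The perturbation is now exactly $\alpha e_i$. Averaged over $i$, each sample contributes at most $\alpha^2/(2D)$ to the divergence. The proof goes through with $I_g=\alpha^2N_g/(2D)$, which replaces $v_d$ and $v_k$ by $d/\epsilon^2$ and $k/\epsilon^2$.

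For the upper bound, always use the direction test and the first row of the parameter table. The proof of Theorem 5 then needs only $\|\theta_m\|\le1$. ∎
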